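# PoolFed: Fitness-Based Federated Learning with an Optimal Number of Perturbations for Every Curvature Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In fitness-based federated learning, clients report how well shared random perturbations agree with their local updates. This paper determines how many perturbations such a method needs to find an $\varepsilon$-stationary point of a smooth nonconvex loss. Let $\Delta$ be the initial gap, let $h=\Delta/\varepsilon^2$, and let $\lambda_i$ be the eigenvalues of a smoothness matrix whose eigenvectors are unknown. The best existing analyses use $O(h\sum_i\lambda_i)$ fresh perturbations and as many fitness values. We present PoolFed, which draws one pool of perturbations and reuses it throughout training. A pool of size $O(\sum_i\min\{1,h\lambda_i\})$ preserves the best known rate. If the gradient is Lipschitz with respect to the matrix, a pool of size $O(\sum_i\min\{1,h\lambda_i\}^2)$ suffices, and the number of fitness values falls to $O(\sum_i\min\{h\lambda_i,h^2\lambda_i^2\})$. A lower bound shows that both pool sizes are optimal up to universal constants for every spectrum.

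## 1 Introduction

Federated Learning (FL) minimizes an average $L=\frac1M\sum_jL_j$ of losses held by $M$ clients. When the model has $d$ parameters and $d$ is large, exchanging updates can dominate the cost of training.

EvoFed, due to Rahimi et al. [1], replaces an update by $N$ fitness values, one for each member of a shared random population. Its main theorem states that, for $\beta$-smooth losses with gradient variance $B^2$,

$$
\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{\Delta}{\alpha G^2H_T}+4\alpha\beta B^2\frac{S_T}{H_T},\qquad H_T=\sum_{t<T}\eta_t,\quad S_T=\sum_{t<T}\eta_t^2. \tag{1}
$$

Here $\eta_t$ and $\alpha$ are learning rates, and $G^2$ bounds the second moment of the perturbations. The proof treats their empirical covariance, a matrix of rank at most $N/2$, as the scalar $G^2$. In fact, no bound of this form can be independent of $d$ under $\beta$-smoothness alone (see Theorem 3).

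Valid dimension-free bounds use a smoothness matrix $A$, with eigenvalues $\beta=\lambda_1\ge\dots\ge\lambda_d\ge0$. With exact gradients and $h=\Delta/\varepsilon^2$, they reach gradient norm $\varepsilon$ in $O(h(\beta+\operatorname{tr}A/N))$ rounds [3, 4, 7]. They also require fresh perturbations in every round. The description of the model therefore keeps growing, and so does the history that a late client must download.

We show that one small pool of perturbations is enough, and that the trace can be replaced by a smaller quantity. Define

$$
d_q(h)=\sum_i\min\{1,h\lambda_i\}^q\quad(q=1,2),\qquad \tau(h)=\sum_i\min\{\lambda_i,h\lambda_i^2\}\le\operatorname{tr}A .
$$

**Contributions.** Theorem 1 proves a bound of the form (1), up to an accuracy floor set by $h$, with a pool of size $O(d_1(h))$. Theorem 2 treats matrix-Lipschitz gradients. It reduces the pool to $O(d_2(h))$ and the rounds to $O(h(\beta+\tau(h)/N))$. Theorem 3 shows that both pool sizes are optimal for every spectrum, with no logarithmic gap. Proposition 1 shows that the improvement from $\operatorname{tr}A$ to $\tau$ also holds for unmodified EvoFed. None of these results assumes bounded losses, bounded gradients or similar clients.

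## 2 Related Work

**Federated Learning.** Shared random sketches slow the standard nonconvex rate by a factor of order $d/N$ [2]. CORE [3] and Flynn et al. [4] replace the dimension by a curvature trace. DeComFL [5] obtains an effective-rank bound with scalar messages. All of these resample their directions.

**Evolutionary Strategies.** Synchronization through seeds was used by Salimans et al. [9]. Effective-rank and trace bounds for random-direction methods appear in [6, 7, 8], including versions in which the curvature bound varies from point to point. The closest lower bound is due to Peng et al. [7]. They show that $h\operatorname{tr}A$ queries are optimal for the worst spectrum with a given trace, provided this number is at most $d$. Our lower bound treats each spectrum separately. Like one of their constructions, it uses a perspective function.

**Training in Random Subspaces.** Fixed random subspaces were explored by Li et al. [11], and FedKSeed [10] uses a finite pool of seeds. Reusing perturbations is thus an existing idea. The theory we know of concerns exactly low-dimensional objectives [12], intersections with sublevel sets [13], and convex problems [14]. Our contribution is the optimal pool size for stationarity of the full nonconvex loss. Lemma 1 rests on the geometry of random sections of ellipsoids, for which Hinrichs et al. [15] found a square-summability threshold.

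## 3 Pool-Based Gradient Encoding

We consider two conditions on a differentiable loss, for a fixed $A\succeq0$ and all $x,v$:

$$
L(x+v)\le L(x)+\langle\nabla L(x),v\rangle+\tfrac12v^\top Av, \tag{S1}
$$

$$
\|\nabla L(x+v)-\nabla L(x)\|\le\|Av\|. \tag{S2}
$$

The first is the condition of [3, 4]. The second is a squared-Hessian bound, of the kind used for sampling in [23]. It implies the first: after mollification it reads $(\nabla^2L)^2\preceq A^2$, and the matrix square root is monotone. The smoothness assumption of [1] gives both with $A=\beta I$. Throughout, $C$ denotes a sufficiently large universal constant, which may change between occurrences.

A *pool* is a matrix $U\in\mathbb R^{d\times K}$ with independent $\mathcal N(0,1/K)$ entries. Once it is reused, the gradients depend on it, and the usual unbiasedness argument fails. We use two uniform estimates instead.

**Lemma 1.** *Assume (S1) and $L^*=\inf L>-\infty$. Let $h\ge1/\beta$ and $K\ge C(d_1(h)+\log(e/\delta))$. With probability at least $1-\delta$, we have $\|U^\top AU\|\le3\beta$ and, for all $\theta$,*

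$$
\|\nabla L(\theta)\|^2\le2\|U^\top\nabla L(\theta)\|^2+\tfrac2h\,(L(\theta)-L^*).
$$

Smaller pools meet an obstacle. On a quadratic, many small eigenvalues together add a large multiple of $w$ to the encoded gradient $U^\top\nabla L(Uw)$. This resembles the Onsager term in approximate message passing [17]. The next lemma shows that the effect is confined to the direction of the coefficient vector, even for nonlinear maps.

**Lemma 2.** *Let $K\ge2$, and let $\bar U\in\mathbb R^{d\times(K+1)}$ have independent $\mathcal N(0,1/K)$ entries. Let $0\preceq X\preceq I$ with $\operatorname{tr}X\le K$. Suppose $\Phi:\mathbb R^d\to\mathbb R^d$ satisfies $\Phi(0)=0$ and $\|\Phi(x)-\Phi(x')\|\le\|X^{1/2}(x-x')\|$. Then for every $R>0$,*

$$
\mathbb E\sup\big\{|\langle\bar Uv,\Phi(\bar Uz)\rangle|:\ \|z\|\le R,\ \|v\|=1,\ v\perp z\big\}\le CR .
$$

## 4 PoolFed

The method has a *plain* form, based on Lemma 1, and an *anchored* form, based on Lemma 2.

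### 4.1 Initial Setup

Translate the initial model to the origin, and assume $L(0)-L^*\le\Delta$. Let $g_t=\frac1M\sum_j\widetilde\nabla L_j(\theta_t)$ be the average stochastic gradient. Given the past, its law depends only on $\theta_t$, its mean is $\nabla L(\theta_t)$, and its covariance $\Sigma(\theta_t)$ has trace at most $s^2$. Independent clients with variance $B^2$ give $s^2=B^2/M$.

From a shared seed, all nodes generate the pool $U$ and one further column $u\sim\mathcal N(0,I/K)$, the *anchor*. They set $w_0=0\in\mathbb R^K$. The population size is $N=2n$.

### 4.2 Local Updates and Fitness Evaluation

In round $t$, the nodes draw shared independent vectors $\omega_t^1,\dots,\omega_t^n\sim\mathcal N(0,I_K)$. The model and the perturbations are

$$
\begin{aligned}
\text{plain:}\quad&\theta_t=Uw_t,&&\xi_t^i=U\omega_t^i;\\
\text{anchored:}\quad&\theta_t=U\bar w_t+r_tu,&&\xi_t^i=(U-u\bar w_t^\top/r_t)\,\omega_t^i .
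\end{aligned}
$$

In the anchored form, $\gamma>0$ is a step length, $t_0=100K/n$ and $r_t=\gamma(2t+t_0)$. The vector $\bar w_t$ is $w_t$ with each coordinate rounded toward zero to a multiple of $\gamma/\sqrt K$.

As in [1], client $j$ computes $\theta'_{t,j}=\theta_t-\eta_t\widetilde\nabla L_j(\theta_t)$ and reports the $N$ fitness values $-\|\theta_t\pm\sigma\xi_t^i-\theta'_{t,j}\|^2$.

### 4.3 Aggregation and Update

The server averages the fitness values and broadcasts the result. The two averages in pair $i$ differ by $-4\sigma\eta_tc_t^i$, where $c_t^i=\langle\xi_t^i,g_t\rangle$. Every node then updates

$$
\text{plain: }\ w_{t+1}=w_t-\frac{\eta_t}n\sum_ic_t^i\omega_t^i,\qquad
\text{anchored: }\ w_{t+1}=w_t-\frac{\gamma}{\sqrt n}\sum_i\frac{c_t^i}{\|c_t\|}\omega_t^i,
$$

with the convention $0/0=0$. EvoFed with $\alpha=1/2$ is the plain form with $U=I$. Other values of $\alpha$ only rescale $\eta_t$.

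### 4.4 Convergence Analysis

**Theorem 1.** *Assume (S1). Unless $A=\beta I$, assume also that $\Sigma(\theta)\preceq\Sigma$ for a fixed matrix $\Sigma$ of trace at most $s^2$. Let $h\ge1/\beta$, $K\ge C(d_1(h)+\log(e/\delta))$ and $\bar\beta=3\beta+8\operatorname{tr}A/N$. With probability at least $1-\delta$ over the pool, plain PoolFed satisfies*

$$
\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\big[\|\nabla L(\theta_t)\|^2\mid U\big]\le\Big(\frac4{H_T}+\frac2h\Big)\big(\Delta+2\bar\beta s^2S_T\big)
$$

*for every $T$ and every schedule with $0<\eta_t\le1/\bar\beta$.*

The anchored form needs no assumption on the noise beyond Section 4.1.

**Theorem 2.** *Assume (S2). Let $h\ge1/\beta$, $K\ge Cd_2(h)$ and $T\ge t_0$. With probability at least $0.9$, anchored PoolFed satisfies*

$$
\frac1T\sum_{t<T}\|\nabla L(\theta_t)\|\le C\left(\frac{\Delta}{\gamma T}+\gamma\Big(\beta+\frac{\tau(h)}N\Big)+\frac{\gamma T}h+s\sqrt{\log(eT)}\right).
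$$

For the converse, a *protocol of size $k$* is a randomized procedure that knows $\Delta$ and the spectrum and makes at most $k$ adaptive requests. A request returns one of the following:

- the exact numbers $L(x)$ and $\langle v,\nabla L(x)\rangle$, for chosen $x,v$;
- one bit, computed by any chosen measurable function of $L$.

The protocol then names a linear subspace $\mathcal V$ of dimension at most $k$. A method confined to $k$ perturbations drawn independently of $L$ is covered by naming their span, however much it communicates.

**Theorem 3.** *Fix $q\in\{1,2\}$, any spectrum, and $h\ge1/\beta$. For every protocol of size $1\le k\le d_q(h)/400$, there is a convex loss with $L(0)-L^*\le\Delta$ that satisfies (S$q$) for a matrix with this spectrum and for which*

$$
\Pr\Big(\inf_{\theta\in\mathcal V}\|\nabla L(\theta)\|^2\ge\frac{\Delta}{16h}\Big)\ge0.9 .
$$

Take $A=\beta I$ and $h=1/\beta$. Then the left side of (1) can remain $\Omega(\beta\Delta)$ whenever $NT\le d/200$, even with identical clients and exact gradients.

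**Corollary 1.** *Let $\varepsilon^2\le\beta\Delta/17$ and $h=\Delta/\varepsilon^2$, and suppose gradients are exact. For every spectrum, the least number of perturbations, drawn independently of the loss, with which one can find an $\varepsilon$-stationary point under (S$q$) with probability $2/3$ is $\Theta(d_q(h))$. PoolFed attains it in $O(\beta h)$ rounds. Each client sends and receives $O(h\operatorname{tr}A)$ values in total when $q=1$, and $O(h\tau(h))$ when $q=2$.*

We also give a replacement for (1) that leaves the algorithm of [1] unchanged.

**Proposition 1.** *Assume (S2). Let $\eta_t>0$ be nonincreasing, with $\eta_0\le1/(2\beta)$ and $\eta_0\tau(S_T/\eta_0)\le N/16$. EvoFed with $\alpha=1/2$ satisfies*

$$
\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2\Delta+\beta s^2S_T}{H_T}+\frac{8\tau(H_T)}{NH_T}\big(4\eta_0\Delta+3s^2S_T\big).
$$

All proofs, and the parameter choices for noisy gradients, are in the Supplementary Materials.

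### 4.5 Partial Client Participation

In [1], a returning client downloads either the full model or every fitness vector it missed. In PoolFed it downloads $K$ coefficients and the round number.

Suppose each round samples $M'$ clients uniformly with replacement, and that $\frac1M\sum_j\|\nabla L_j-\nabla L\|^2\le\zeta^2$ everywhere. Then Theorem 2 applies with $s^2=(B^2+\zeta^2)/M'$, and clients need to store only the seed.

## 5 Results and Discussions

Table 1 compares the bounds. When the spectrum decays quickly, the gain is in the number of perturbations. When it decays slowly, communication also improves, by a power of $d$ at fixed accuracy.

| $\lambda_i/\beta$ | Perturbations and fitness values from trace bounds [4, 7] | Fitness values here | Perturbations here (optimal) |
|---|---|---|---|
| $2^{1-i}$ | $x$ | $x$ | $\log x$ |
| $i^{-p}$, $p>1$ | $x$ | $x$ | $x^{1/p}$ |
| $i^{-p}$, $\frac12<p<1$ | $d^{1-p}x$ | $x^{1/p}$ | $x^{1/p}$ |

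*Table 1: Orders of magnitude under (S2), for $x=\beta\Delta/\varepsilon^2$ and large $d$. Constants may depend on $p$. The first two rows also hold under (S1).*

By Theorem 3, the number of fitness values is optimal among the protocols above whenever $h\tau(h)=O(d_2(h))$, as in the last row. We do not prove this for other spectra. The case $q=1$ shows that the gain in the last row is impossible under (S1) alone.

The results concern one local step per round and one fixed smoothness matrix. Theorem 2 and Proposition 1 control the gradient, and do not assert that the loss decreases. The constants are not optimized, and we report no experiments.

## 6 Conclusion

Fitness-based FL can reuse its perturbations. For every curvature spectrum, the necessary and sufficient number is of order $d_1(\Delta/\varepsilon^2)$ under matrix smoothness and $d_2(\Delta/\varepsilon^2)$ under a matrix-Lipschitz gradient. PoolFed attains these numbers while matching or improving the communication of the trace-based bounds.

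# Supplementary Materials

## A Complexity Analysis

This section derives Corollary 1 from the theorems. For $c\ge1$ we have $d_q(ch)\le c^qd_q(h)$ and $\tau(ch)\le c\tau(h)$, so constant factors in $\varepsilon$ affect only constants. For $h\ge1/\beta$ we also have $1\le d_2(h)\le h\tau(h)$ and $\tau(h)\ge\beta$. Set $h=\Delta/\varepsilon^2$.

**Plain form.** Take $\delta=0.1$, $T=\lceil\bar\beta h\max\{1,s^2/\varepsilon^2\}\rceil$ and $\eta_t=h/T$. Then $\bar\beta s^2S_T\le\Delta$, and the bound in Theorem 1 is at most $18\varepsilon^2$. Choose $N\asymp\operatorname{tr}A/\beta$.

**Anchored form.** Take $K=\lceil Cd_2(h)\rceil$, $T=\lceil h(\beta+\tau(h)/N)+t_0\rceil$ and $\gamma=h\varepsilon/T$. Since $t_0=O(h\tau(h)/N)$, we have $T=O(h(\beta+\tau(h)/N))$. The first three terms in Theorem 2 are each at most $\varepsilon$. So is the fourth, if each client uses minibatches of size at least $B^2\log(eT)/(M\varepsilon^2)$. Choose $N\asymp\tau(h)/\beta$.

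In both cases, Markov's inequality shows that a uniformly random iterate is $O(\varepsilon)$-stationary with probability at least $0.8$. The lower bound is Theorem 3 with $h/17$ in place of $h$. ∎

## B Convergence Analysis

We use three standard facts.

**(F1)** [16] If $0\preceq X\preceq I$ and $K\ge C(\operatorname{tr}X+\log(e/\delta))$, then $\|X^{1/2}(UU^\top-I)X^{1/2}\|\le\frac12$ with probability at least $1-\delta$.

**(F2)** If $Y\succeq0$ and $\operatorname{tr}Y\le y$ with $y>0$, then $\mathbb E\exp\big(K\operatorname{tr}(U^\top YU)/(4y)\big)\le2^{K/2}$. This follows by diagonalizing $Y$ and applying Jensen's inequality, since $\mathbb Ee^{\chi_K^2/4}=2^{K/2}$. In particular, $\operatorname{tr}(U^\top YU)\le2y$ except with probability $(2/e)^{K/2}$.

**(F3)** [21] Let $Z_t$ be a square-integrable vector martingale with $Z_0=0$, and let $l_t>0$ be nondecreasing. Then $\Pr(\exists t:\|Z_t\|\ge l_t)\le\sum_{t\ge1}\mathbb E\|Z_t-Z_{t-1}\|^2/l_t^2$.

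### B.1 Proof of Lemma 1

Let $X=hA(I+hA)^{-1}$, so that $\operatorname{tr}X\le d_1(h)$. Work on the event in (F1). Since $A\preceq(\beta+1/h)X\preceq2\beta X$ and $\|U^\top XU\|\le3/2$, we get $\|U^\top AU\|\le3\beta$.

Put $g=\nabla L(\theta)$. By (S1), $\langle g,v\rangle+\frac12v^\top Av\ge L^*-L(\theta)$ for all $v$. Hence $g\in\operatorname{range}A$ and $g^\top A^+g\le2(L(\theta)-L^*)$. We can therefore write $g=X^{1/2}y$ with $\|y\|^2=\|g\|^2+g^\top A^+g/h$. It follows that

$$
\|U^\top g\|^2\ge\|g\|^2-\tfrac12\|y\|^2\ge\tfrac12\|g\|^2-(L(\theta)-L^*)/h .\qquad∎
$$

### B.2 Proof of Theorem 1

Write $\tilde A=U^\top AU$. With probability at least $1-\delta$, the conclusions of Lemma 1 hold together with

$$
\operatorname{tr}\tilde A\le2\operatorname{tr}A,\qquad \sup_\theta\operatorname{tr}(U^\top\Sigma(\theta)U)\le3s^2 .
$$

These follow from (F2), except that when $A=\beta I$ the second follows from $\|U\|^2\le3$. Fix such a pool.

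The function $f(w)=L(Uw)$ satisfies (S1) with $\tilde A$. Given $p=U^\top g_t$, the direction $\hat p=\frac1n\sum_i\omega_t^i\langle\omega_t^i,p\rangle$ has mean $p$ and covariance $(\|p\|^2I+pp^\top)/n$. Thus

$$
\mathbb E[\hat p^\top\tilde A\hat p\mid p]\le\big(\|\tilde A\|+2\operatorname{tr}\tilde A/n\big)\|p\|^2\le\bar\beta\|p\|^2 .
$$

Given $w_t$, the vector $p$ has mean $\nabla f(w_t)$ and variance at most $3s^2$. Using $\eta_t\bar\beta\le1$, we obtain

$$
\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\tfrac{\eta_t}2\mathbb E\|U^\top\nabla L(\theta_t)\|^2+2\bar\beta s^2\eta_t^2 .
$$

Let $\Delta_T=\Delta+2\bar\beta s^2S_T$. Telescoping gives $\mathbb EL(\theta_t)-L^*\le\Delta_T$ for $t\le T$, and $\sum_{t<T}\eta_t\mathbb E\|U^\top\nabla L(\theta_t)\|^2\le2\Delta_T$. Substituting both bounds into Lemma 1 proves the theorem. ∎

### B.3 Proof of Lemma 2

The proof combines a Gaussian change of variables [18] with a rotation argument in the manner of Maurey and Pisier [19].

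We may assume that $\Phi$ is smooth. Indeed, mollifying it and subtracting the value at zero preserves the hypotheses and approximates $\Phi$ uniformly. The hypotheses are also preserved when $\Phi$ is replaced by $x\mapsto(\sqrt K/R)\Phi(Rx/\sqrt K)$. With $Z=\sqrt K\bar U$, it therefore suffices to prove $\mathbb E\sup|Y|\le CK$, where

$$
Y(r,a,v)=\langle Zv,\Phi(rZa)\rangle,\qquad r\in[0,1],\quad a,v\in\mathbb R^{K+1}\text{ orthonormal}.
$$

**Step 1: an exponential moment.** Let $x\sim\mathcal N(0,I_d)$. Let $V$ be a smooth vector field, possibly depending on randomness independent of $x$. Assume that

$$
\|\nabla V\|\le1,\qquad\|\nabla V\|_F^2\le K,\qquad\|V(x)\|\le\|X^{1/2}x'\|,
$$

where $x'$ is centered Gaussian with covariance at most $I$ and may depend on $x$. Put $\delta_x[V]=\langle x,V(x)\rangle-\operatorname{tr}\nabla V(x)$. We claim that

$$
\mathbb E\exp(\pm\delta_x[V]/4)\le e^{K/4}. \tag{2}
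$$

The map $x\mapsto x+V(x)/2$ is a diffeomorphism, so

$$
\mathbb E\big[\exp\big(-\tfrac12\langle x,V\rangle-\tfrac18\|V\|^2\big)\det(I+\tfrac12\nabla V)\big]=1 .
$$

For $\|W\|\le\frac12$, the power series of the logarithm gives $\log\det(I+W)\ge\operatorname{tr}W-\|W\|_F^2$. Hence $\mathbb E\exp(-\frac12\delta_x[V]-\frac18\|V\|^2)\le e^{K/4}$.

The covariance of $X^{1/2}x'$ has norm at most $1$ and trace at most $K$, so $\mathbb E\exp(\frac18\|V\|^2)\le e^{K/4}$. Cauchy–Schwarz now gives (2) with the minus sign. Replacing $V$ by $-V$ gives the other sign.

**Step 2: increments.** Consider a path of indices with $\dot r^2+\|\dot a\|^2\le1$ and $\|\dot v\|\le1$. Orthonormality gives

$$
\dot a=\kappa v+a_\perp,\qquad\dot v=-\kappa a+v_\perp,
$$

where $|\kappa|\le1$ and $a_\perp,v_\perp$ are orthogonal to both $a$ and $v$. At a fixed time, put $x=Za$, $y=Zv$ and $J=\nabla\Phi(rx)$. The vectors $x$, $y$ and $(Za_\perp,Zv_\perp)$ are independent, and $J^\top J\preceq X$. Differentiation gives

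$$
\dot Y=-\delta_x\big[\kappa\Phi(rx)\big]+\delta_y\big[J(\dot rx+r\kappa y+rZa_\perp)\big]+\langle Zv_\perp,\Phi(rx)\rangle ,
$$

because the two trace terms both equal $\kappa r\operatorname{tr}J$ and cancel.

Step 1 applies to each of the three terms:

- For the first, take $x'=x$.
- For the second, take $x'=Z(\dot ra+r\dot a)$.
- The third vanishes if $v_\perp=0$. Otherwise it is $\delta$ of the constant field $\|v_\perp\|\Phi(rx)$ in the variable $Zv_\perp/\|v_\perp\|$, and we take $x'=x$.

By Hölder's inequality, $\mathbb Ee^{\pm\dot Y/12}\le e^{K/4}$. If the path joins indices $\pi$ and $\pi'$ in time $\ell$, Jensen's inequality gives

$$
\mathbb E\exp\big(\pm(Y(\pi)-Y(\pi'))/(12\ell)\big)\le e^{K/4}. \tag{3}
$$

Any two indices can be joined in time $\ell\le C\|\pi-\pi'\|$. First rotate $a$ to $a'$ in a plane containing them, applying the same rotation to $v$. Then rotate the resulting vector to $v'$ inside $(a')^\perp$, which has dimension $K\ge2$. Finally, change $r$.

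**Step 3: chaining.** The index set lies in a ball of radius $\sqrt3$ in $\mathbb R^{2K+3}$. It has $2^{-j}$-nets of log-cardinality at most $CK(j+1)$. Link each point of net $j$ to a nearest point of net $j-1$. Link net $0$ to an index with $r=0$, where $Y=0$.

By (3), the expected largest absolute increment over the links at level $j$ is at most $C2^{-j}K(j+1)$. Since $Y$ is continuous, summing over $j\ge0$ gives $\mathbb E\sup|Y|\le CK$. ∎

### B.4 Proof of Theorem 2

**Step 1: splitting the space.** Write $\tau=\tau(h)$. Let $P$ be the orthogonal projector onto the span of $\nabla L(0)$ and the eigenvectors of $A$ with $\lambda_i>1/h$. Put $Q=I-P$ and $X=P+h^2QA^2Q$. Then

$$
\|AQ\|\le1/h,\qquad0\preceq X\preceq I,\qquad\operatorname{tr}X\le d_2(h)+1,\qquad\operatorname{tr}(PAP)\le\tau+1/h\le2\tau .
$$

Let $\Psi=Q\nabla L$, so that $\Psi(0)=0$. Almost everywhere the Hessian is symmetric, and so $\|Q\nabla^2L\|=\|\nabla^2L\,Q\|\le\|AQ\|$. Thus $\Psi$ is $(1/h)$-Lipschitz. Splitting an increment into its $P$ and $Q$ parts gives

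$$
\|\Psi(x+v)-\Psi(x)\|\le\|Pv\|/h+\|AQv\|\le(\sqrt2/h)\|X^{1/2}v\|. \tag{4}
$$

**Step 2: a good pool.** Let $\bar U=[U,u]$. Let $\mathcal Z$ be the set of pairs $(w,r_t)$ with $t<T$, $w\in(\gamma/\sqrt K)\mathbb Z^K$ and $\|w\|\le r_t$. Since $r_t\le3\gamma T$, every $z\in\mathcal Z$ has $\|z\|\le5\gamma T$. A volume comparison gives $|\mathcal Z|\le T(15T)^K$. For $z\in\mathcal Z$, let the columns of $O_z$ be an orthonormal basis of $z^\perp$.

We claim that the following event $\mathcal E$ has probability at least $0.95$:

1. $\|X^{1/2}(UU^\top-I)X^{1/2}\|\le\frac12$;
2. $\|X^{1/2}u\|\le0.01$;
3. $\operatorname{tr}(U^\top PAPU)\le4\tau$;
4. $\|O_z^\top\bar U^\top\Psi(\bar Uz)\|\le C\gamma T/h$ for all $z\in\mathcal Z$;
5. $\operatorname{tr}\big(O_z^\top\bar U^\top\Sigma(\bar Uz)\bar UO_z\big)\le Cs^2\log(eT)$ for all $z\in\mathcal Z$.

Each item fails with probability at most $0.01$. Items 1–3 follow from (F1), Markov's inequality and (F2), respectively. Item 4 follows from Lemma 2 applied to $h\Psi/\sqrt2$, together with Markov's inequality. For item 5, fix $z$. The matrix $\bar UO_z$ is distributed as $U$ and is independent of $\bar Uz$. Apply (F2) conditionally on $\bar Uz$, and take a union bound over $\mathcal Z$.

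On $\mathcal E$ we have $\|X^{1/2}\bar U\|\le2$ and $\|Pu\|\le0.01$. We also have $\|U^\top b\|\ge0.7\|b\|$ for every $b\in\operatorname{range}P$.

**Step 3: the coefficients stay in range.** Put $W_t=U-u\bar w_t^\top/r_t$, $p_t=W_t^\top g_t$ and $\bar p_t=p_t/\|p_t\|$. Then $c_t^i=\langle\omega_t^i,p_t\rangle$. Write the update as $w_{t+1}=w_t-\gamma\nu_t$.

Given the past and $p_t\ne0$, the vector $\sqrt n\,\nu_t$ is distributed as $\chi_n\bar p_t+(I-\bar p_t\bar p_t^\top)\omega$. Here $\chi_n$ is a chi variable with $n$ degrees of freedom and $\omega$ is an independent standard Gaussian vector. So $\nu_t$ has covariance at most $I/n$ and mean $\mu\bar p_t$, where $\mu=\mathbb E\chi_n/\sqrt n\in[\sqrt{2/\pi},1]$. Both statements also hold when $p_t=0$.

Consequently $\|w_t\|\le\gamma t+\|Z_t\|$, for a martingale $Z_t$ whose increments have second moment at most $\gamma^2K/n$. Let $T'$ be the smaller of $T$ and the first time at which $\|w_t\|>r_t$. By (F3),

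$$
\Pr(T'<T)\le\sum_{t\ge1}\frac{K/n}{(t+t_0)^2}\le\frac K{nt_0}=0.01 .
$$

**Step 4: accuracy of the encoding.** Work on $\mathcal E$ with $t<T'$, so that $z_t=(\bar w_t,r_t)\in\mathcal Z$ and $\theta_t=\bar Uz_t$. Let $\mathbb E_t$ denote expectation given the pool and all earlier rounds. Define

$$
y_t=P(Uw_t+r_tu),\qquad b_t=P\nabla L(y_t),\qquad\rho=\beta\gamma+\gamma T/h+s\sqrt{\log(eT)} .
$$

We have $\theta_t-y_t=Q\theta_t+PU(\bar w_t-w_t)$, with $\|X^{1/2}\theta_t\|\le10\gamma T$ and $\|\bar w_t-w_t\|\le\gamma$. By (S2) and (4), the last two terms in

$$
\nabla L(\theta_t)=b_t+P\big(\nabla L(\theta_t)-\nabla L(y_t)\big)+\Psi(\theta_t) \tag{5}
$$

have norm at most $C\rho$.

Next, write $W_t=\bar UE_t$, where $E_t\omega=(\omega,-\langle\omega,\bar w_t\rangle/r_t)$. The matrix $E_t$ has norm at most $\sqrt2$, and its range is $z_t^\perp$. Apply $W_t^\top$ to the three terms of (5) and to the gradient noise:

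- By item 2, $\|W_t^\top b_t-U^\top b_t\|\le0.01\|b_t\|$.
- The second term contributes at most $C\rho$, since $\|W_t^\top P\|\le2\sqrt2$.
- By item 4, $\|W_t^\top\Psi(\theta_t)\|\le C\rho$.
- By item 5, $\mathbb E_t\|W_t^\top(g_t-\nabla L(\theta_t))\|\le C\rho$.

Therefore

$$
\mathbb E_t\|p_t-U^\top b_t\|\le0.01\|b_t\|+C\rho . \tag{6}
$$

**Step 5: descent.** Since $y_{t+1}-y_t=-\gamma PU\nu_t+2\gamma Pu$,

$$
\begin{aligned}
\mathbb E_tL(y_{t+1})-L(y_t)
&\overset{(a)}\le-\gamma\mu\,\mathbb E_t\langle U^\top b_t,\bar p_t\rangle+0.02\gamma\|b_t\|+C\gamma^2(\beta+\tau/n)\\
&\overset{(b)}\le-\gamma\mu\big(\|U^\top b_t\|-2\,\mathbb E_t\|p_t-U^\top b_t\|\big)+0.02\gamma\|b_t\|+C\gamma^2(\beta+\tau/n)\\
&\overset{(c)}\le-\tfrac\gamma2\|b_t\|+C\gamma(\rho+\gamma\tau/n).
\end{aligned}
$$

Here $(a)$ uses (S1), the moments of $\nu_t$ and items 1–3. Step $(b)$ uses $\langle x,p/\|p\|\rangle\ge\|x\|-2\|p-x\|$, as in analyses of normalized SGD [20]. Step $(c)$ uses (6) and $0.68\mu-0.02\ge\frac12$.

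The starting point $y_0=\gamma t_0Pu$ is centered. By (S1) and $t_0\le T$,

$$
\mathbb EL(y_0)-L^*\le\Delta+\gamma^2t_0^2\tau/K\le\Delta+100\gamma^2T\tau/n .
$$

Sum the descent inequality over $t<T'$, and use $L\ge L^*$ and (5). This gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t<T'}\|\nabla L(\theta_t)\|\Big]\le C\Big(\frac\Delta{\gamma T}+\rho+\frac{\gamma\tau}n\Big).
$$

Apply Markov's inequality with failure probability $0.01$. Together with Steps 2 and 3, the total failure probability is at most $0.07$. ∎

### B.5 Proof of Theorem 3

**The losses.** Let $\kappa_i=\min\{1,h\lambda_i\}^q$ and $D=\operatorname{diag}(\kappa_2,\dots,\kappa_d,0)$. Since $\kappa_1=1$, the trace $m=\operatorname{tr}D=d_q(h)-1$ is at least $320k$.

Draw $z\sim\mathcal N(0,I_d)$ and set $b=D^{1/2}z/\sqrt m$. The variable $\|b\|^2$ has mean $1$ and variance at most $2/m$. It therefore lies in $[\frac12,\frac32]$ except with probability $8/m\le0.025$. Call $z$ *valid* in that case.

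Define $\phi(y)=1-2y$ for $y\le0$, $\phi(y)=(1-y)^2$ on $[0,1]$, and $\phi(y)=0$ for $y\ge1$. Put

$$
\psi(x)=1+\tfrac12x^\top Dx,\qquad y(x)=\frac{\langle b,x\rangle}{\psi(x)},\qquad\ell=\psi\,\phi(y),\qquad L(\theta)=\Delta\,\ell\big(\theta/\sqrt{15h\Delta}\big).
$$

Then $L\ge0$ and $L(0)=\Delta$. With $\chi(y)=\phi(y)-y\phi'(y)\in[0,1]$, we compute

$$
\nabla\ell=\phi'(y)\,b+\chi(y)Dx,\qquad\nabla^2\ell=\chi(y)D+\frac{\phi''(y)}{\psi}(b-yDx)(b-yDx)^\top .
$$

The gradient is locally Lipschitz, and the Hessian formula holds almost everywhere. Now $\phi''=2\cdot\mathbf 1_{(0,1)}$, $\psi\ge1$ and $(x^\top Dv)^2\le2\psi\,v^\top Dv$. Hence $0\preceq\nabla^2\ell\preceq9D+4bb^\top$, and

$$
0\preceq\nabla^2L\preceq A_1:=\frac{9D+4bb^\top}{15h}.
$$

For valid $z$, we have $\|A_1\|\le1/h$, and eigenvalue interlacing shows that the $i$-th eigenvalue of $A_1$ is at most $\kappa_i/h$.

- If $q=1$, then (S1) holds with $A_1$, and $\kappa_i/h\le\lambda_i$.
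- If $q=2$, then $(\nabla^2L)^2\preceq\nabla^2L/h\preceq A_1/h$. So (S2) holds with $(A_1/h)^{1/2}$, whose eigenvalues are at most $\sqrt{\kappa_i}/h\le\lambda_i$.

Raising the eigenvalues to $\lambda_i$, with the same eigenvectors, preserves either condition.

**What the protocol learns.** Fix its randomness. The reply to a request $(x,v)$ is determined by the inner products of $z$ with $D^{1/2}x$ and $D^{1/2}v$. Let $\Pi$ project onto the span of all these vectors together with $D^{1/2}\mathcal V$ and $D^{3/2}\mathcal V$. Its rank is at most $4k$.

Suppose first that bit requests are answered from a fixed string in $\{0,1\}^k$. (Extend the protocol arbitrarily, within its size, to replies that cannot occur.) Each spanning vector is then determined by earlier linear observations of $z$. After Gram–Schmidt orthogonalization, these observations are independent standard Gaussians. So $\|\Pi z\|^2$ is stochastically dominated by $\chi^2_{4k}$.

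The true run agrees with one of these $2^k$ runs. A union bound and a Chernoff bound give

$$
\Pr(\|\Pi z\|^2>20k)\le2^k\,2^{2k}e^{-5k}\le0.06 .
$$

**The gradient on $\mathcal V$.** With probability at least $0.9$, the vector $z$ is valid and $\|\Pi z\|^2\le20k\le m/16$. In that case every $x\in\mathcal V$ satisfies

$$
|\langle b,x\rangle|\le\tfrac14\|D^{1/2}x\|\le\tfrac14\psi(x),\qquad|\langle b,Dx\rangle|\le\tfrac14\|D^{3/2}x\|\le\tfrac14\|Dx\| .
$$

The first inequality gives $|\phi'(y)|\ge3/2$. The second shows that the component of $b$ orthogonal to $Dx$ has squared norm at least $\frac12-\frac1{16}=\frac7{16}$. Hence $\|\nabla\ell(x)\|^2\ge\frac94\cdot\frac7{16}=\frac{63}{64}$. Throughout $\mathcal V$, it follows that

$$
\|\nabla L\|^2\ge\frac{63}{64}\cdot\frac\Delta{15h}\ge\frac\Delta{16h}.
$$

By Fubini's theorem, there is a single valid $z$ for which this holds with probability at least $0.9$ over the protocol's randomness. ∎

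### B.6 Proof of Proposition 1

We use an auxiliary sequence, as in perturbed iterate analysis [22]. Write $\theta_{t+1}=\theta_t-\eta_t(g_t+\zeta_t)$. Given the past and $g_t$, the encoding error $\zeta_t$ is centered with covariance at most $\frac4N\|g_t\|^2I$. Define the finite quantities

$$
\Gamma_k=\sum_{t<k}\eta_t\mathbb E\|\nabla L(\theta_t)\|^2,\qquad V=\sum_{t<T}\eta_t^2\mathbb E\|g_t\|^2 .
$$

Fix $1\le k\le T$. Let $P$ be the spectral projector of $A$ for eigenvalues above $1/H_k$, and let $Q=I-P$. Then $\operatorname{tr}(AP)+H_k\|AQ\|_F^2=\tau(H_k)$.

Set $y_0=0$ and $y_{t+1}=y_t-\eta_t(g_t+P\zeta_t)$. The difference $\theta_t-y_t=-Q\sum_{l<t}\eta_l\zeta_l$ is a martingale, so (S2) gives

$$
\mathbb E\|\nabla L(\theta_t)-\nabla L(y_t)\|^2\le\tfrac4N\|AQ\|_F^2V .
$$

Apply (S1) at $y_t$, using $\langle x,x'\rangle\ge\frac34\|x'\|^2-\|x-x'\|^2$ and $\eta_t\beta\le\frac12$:

$$
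\mathbb EL(y_{t+1})-\mathbb EL(y_t)\le-\frac{\eta_t}2\mathbb E\|\nabla L(\theta_t)\|^2+\frac{4\eta_t}N\|AQ\|_F^2V+\frac{\beta s^2\eta_t^2}2+\frac{2\eta_t^2}N\operatorname{tr}(AP)\,\mathbb E\|g_t\|^2 .
$$

Summing over $t<k$ yields

$$
\Gamma_k\le2\Delta+\beta s^2S_T+\tfrac8N\tau(H_k)V . \tag{7}
$$

It remains to bound $V$. Let $\pi_k=\eta_{k-1}-\eta_k$ for $k<T$, and $\pi_T=\eta_{T-1}$. These weights are nonnegative, with $\sum_k\pi_k=\eta_0$ and $\sum_k\pi_kH_k=S_T$. Since $\tau$ is concave, $\sum_k\pi_k\tau(H_k)\le\eta_0\tau(S_T/\eta_0)\le N/16$. Summation by parts and (7) now give

$$
V\le\sum_k\pi_k\Gamma_k+s^2S_T\le\eta_0(2\Delta+\beta s^2S_T)+\tfrac12V+s^2S_T .
$$

Thus $V\le4\eta_0\Delta+3s^2S_T$. Substitute this into (7) with $k=T$, and divide by $H_T$. ∎
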